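# A Countable Switching Theorem for Convex Linear-Quadratic Problems with Constant Coefficients, with Application to Linear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex linear-quadratic control problems with finitely many linear constraints on state and control. The matrices are constant and the inhomogeneous terms are analytic. Without any constraint qualification, we prove that a bounded optimal control which is unique, or has least energy among the optimal controls, is analytic outside a closed countable set of finite Cantor–Bendixson height. The theorem is applied to linear autonomous systems with one delay, a polytope as control set, and prescribed piecewise analytic initial and final functions. For these systems it also yields a bang-bang principle for linear costs and a normal maximum principle between the exceptional times. The height cannot be bounded independently of the dimensions.

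## 1. Introduction

This paper determines how complicated the switching set of an optimal control can be under linear constraints with constant coefficients. Section 3 contains the general theorem. Section 4 applies it to time-lag systems with function space end condition and pointwise control restrictions.

The starting point is the work of Colonius [6] on the latter problem. Assuming a closed attainable subspace and local attainability, he obtains a Lagrange multiplier in $(W^{1,\infty})^*$. He identifies it with a function if, in addition, the optimal control satisfies an interiority condition on the last delay interval. A scalar example in [6] shows that otherwise the maximum principle may hold only trivially. Related necessary conditions are given in [1, 2, 7], and similar difficulties occur for nonregular mixed constraints [3, 8]. These results leave open the question that a maximum principle is meant to answer: what does an optimal control look like?

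The method of steps turns the end condition into state constraints, whose order may be high and which may be degenerate. Without state constraints, finitely many switchings suffice for linear costs [10]. For quadratic costs, or in the presence of state constraints, switching times can accumulate, as the examples of Fuller [9] and Robbins [14] show. Finiteness is known for special classes of continuous linear programs (Pullan [13], Shindin and Weiss [17]) and for complementarity systems satisfying a P-matrix condition (Shen and Pang [16]). Perold's description [11] of extreme points for general constant coefficients assumes right analyticity.

For nonlinear systems without state constraints, Sussmann [18] obtains analyticity on an open dense set. Boarotto and Sigalotti [4] prove that time-optimal controls of *generic* single-input control-affine systems have only finitely iterated accumulations of switchings. To our knowledge, no earlier result excludes a Cantor set of switching times under general linear state and control constraints.

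We exclude it for every problem with constant matrices, analytic inhomogeneous terms and convex quadratic cost. The optimal control is assumed to be bounded; if it is not unique, the one of least energy is taken. With $n$ states and $q$ inequalities, this control is analytic outside a closed set whose $2q(3n+4)$-th derived set, formed in the open time interval, is empty (Corollary 3.1).

The proof has three steps.

(i) Repeated accumulation forces the trajectory to return infinitely often to an affine family of analytic arcs.

(ii) Time translates of the excursions between these returns supply the missing constraint qualification. Useful multipliers therefore exist locally, outside a countable set (Theorem 3.1).

(iii) Pairing a multiplier with time translates of an excursion shows that no constraint can switch during a short excursion (Theorem 3.2).

The principle that each further accumulation imposes a new relation is used in [4], and its linear form is related to the invariant subspace algorithm [19]. In (ii) a finite dimensional part of the constraints is split off, as in [6, Theorem 3.3]. The concluding induction is a local form of facial reduction [5]. The translation arguments in (ii) and (iii) appear to be new.

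For delay systems we assume a polytopal control set, a convex quadratic cost and piecewise analytic data. No rank condition, closedness of the attainable subspace, local attainability or interiority of the optimal control is required.

## 2. Notation

Vector inequalities and absolute values in such inequalities are understood componentwise. Otherwise $|\cdot|$ is the Euclidean norm. $M^+$ is the Moore–Penrose inverse of $M$, and $1_K$ is the indicator function of $K$. Analytic means real analytic. A measurable function is called analytic if it agrees a.e. with an analytic one. For an open interval $J$, $L_c(J,\mathbb R^k)$ is the space of $L_\infty$-functions with compact support in $J$.

Let $\Sigma$ be a relatively closed subset of an interval. Its set of accumulation points in that interval is $\Sigma'$. Put $\Sigma^{(0)}:=\Sigma$ and $\Sigma^{(r+1)}:=(\Sigma^{(r)})'$. We say that $\Sigma$ has *height at most $r$* if $\Sigma^{(r)}=\emptyset$, and that it is *discrete* if $\Sigma'=\emptyset$. Sets of finite height are countable. A finite union of sets of height at most $r$ has height at most $r$. We often use the following rule.

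(H) If $\Sigma_1$ has height at most $r_1$, and $\Sigma$ has height at most $r_2$ near every point outside $\Sigma_1$, then $\Sigma$ has height at most $r_1+r_2$.

Indeed, $\Sigma^{(r_2)}\subset\Sigma_1$.

## 3. The Switching Set under Linear Constraints

We first simplify the problem and introduce multipliers. Then we analyze repeated accumulation and carry out the two translation arguments. Let $I$ be an open interval and write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$. For $[a,b]\subset I$ consider

*Problem 1:* Minimize

$$\int_a^b \Big[\tfrac12|Sz|^2+c(t)\cdot z\Big]\,dt \tag{3.1}$$

s.t.

$$\dot x=Ax+Bu+d(t),\qquad Hz+k(t)=0, \tag{3.2}$$

$$w:=Gz+g(t)\ge0\quad\text{in }\mathbb R^q, \tag{3.3}$$

where $x(a)$, $x(b)$ and the integrals $\int_a^b c'\cdot z\,dt$, $c'\in\mathcal C$, are prescribed.

The matrices $A,B,G,H,S$ are constant and arbitrary. The functions $c,d,g,k$ are analytic on $I$, and $\mathcal C$ is a finite dimensional space of analytic functions on $I$. Put $Q:=S^TS$.

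Solutions of (3.2) always have $x$ locally Lipschitz and $u$ locally essentially bounded. A *process* is a solution of (3.2) satisfying (3.3) a.e. A process on $I$ is *minimal* if it solves Problem 1, with its own prescribed values, on every $[a,b]\subset I$.

**Lemma 3.1.** *Suppose that (3.2) has a solution on $I$. Then there are an analytic solution $z^p$ on $I$ and constant matrices $\tilde A,\tilde B,P$ such that the solutions on any subinterval are precisely the functions*

$$z^p+P(\xi,\upsilon),\qquad \dot\xi=\tilde A\xi+\tilde B\upsilon .$$

*Here $\xi$ has at most $n$ components, and the state part of $P(\xi,\upsilon)$ depends only on $\xi$.*

*Proof.* Write $H=(H_1,H_2)$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}H_2)^\perp$. Every solution satisfies $\Pi H_1x+\Pi k=0$.

If $\Pi H_1=0$, then $\Pi k=0$, and the algebraic equation means that $u=-H_2^+(H_1x+k)+\upsilon$ with $\upsilon\in\ker H_2$. Insert this into the differential equation and subtract a solution with $\upsilon=0$.

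Otherwise $x=-(\Pi H_1)^+\Pi k+\xi$ with $\xi\in\ker\Pi H_1$. The components of the differential equation along this kernel and orthogonal to it give a differential equation for $\xi$ and further algebraic equations. The new system has the form (3.2) with fewer states, so induction applies. □

For the equation

$$\dot\xi=A\xi+B\upsilon \tag{3.4}$$

we call a solution $\zeta=(\xi,\upsilon)$ with compact support in $J$ a *variation* on $J$.

**Lemma 3.2.** *Let $F$ be a linear functional on $L_c(J,\mathbb R^{n+m})$ which vanishes on all variations and is bounded on the functions supported in any fixed compact interval. Then there is $p:J\to\mathbb R^n$, locally of bounded variation, such that*

$$F(1_{[a,b]}\zeta)=\int_a^b p\cdot(A\xi+B\upsilon-\dot\xi)\,dt+p(b)\cdot\xi(b)-p(a)\cdot\xi(a)$$

*for all $[a,b]\subset J$, all Lipschitz $\xi$ and all $\upsilon\in L_\infty$. If $F$ is given by a locally bounded function, then $p$ is locally Lipschitz and this function equals $(\dot p+A^Tp,\,B^Tp)$.*

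*Proof.* Fix $\tau\in J$. Define $m(t)\in\mathbb R^n$ by $m(t)\cdot\eta=F(1_{[\tau,t]}(e^{A\cdot}\eta,0))$ for $\eta\in\mathbb R^n$, with the usual change of orientation for $t<\tau$. Then $m$ is locally of bounded variation. If $\eta$ is a Lipschitz function, uniform approximation by step functions and partial summation give

$$F\big(1_{[a,b]}(e^{A\cdot}\eta,0)\big)=m(b)\cdot\eta(b)-m(a)\cdot\eta(a)-\int_a^b m\cdot\dot\eta\,dt .$$

This is the assertion for $\upsilon=0$ with $p:=e^{-A^Tt}m$. It remains true if a constant is added to $m$.

Every $\upsilon\in L_c$ with $\int e^{-At}B\upsilon\,dt=0$ belongs to a variation $(\xi,\upsilon)$, and then $F(0,\upsilon)=-F(\xi,0)=\int p\cdot B\upsilon\,dt$. Hence there is $\pi\in\mathbb R^n$ with

$$F(0,\upsilon)-\int p\cdot B\upsilon\,dt=\pi\cdot\int e^{-At}B\upsilon\,dt\qquad\text{for all }\upsilon\in L_c .$$

Adding $\pi$ to $m$ proves the formula. Constant $\zeta$ give the last assertion. □

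From now on, let $z$ be a fixed minimal process. In studying the analyticity of $Sz$, we may assume that the problem is *reduced* in the following sense, without increasing $n$ or $q$.

(R1) The system (3.2) is (3.4).

(R2) The pair $(A,B)$ is controllable.

(R3) No nonzero $c'\in\mathcal C$ annihilates all variations on an open subinterval of $I$.

Lemma 3.1 gives (R1). For (R2), subtract $(e^{A(t-\tau)}x(\tau),0)$ and restrict the state to the reachable subspace. These substitutions preserve minimality and the form of the problem, and they change $Sz$ by an analytic function.

For (R3), suppose that $c'$ annihilates all variations on some subinterval. By Lemma 3.2, $c'=(\dot p+A^Tp,B^Tp)$ there. The first equation extends $p$ analytically to $I$, and the second persists. Thus the integral constraint belonging to $c'$ follows from the end conditions. We replace $\mathcal C$ by a complement of the space of such functions.

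A *multiplier* on an open interval $J\subset I$ is a triple $(l,\hat c,\lambda)$, where $l\in\{0,1\}$, $\hat c\in lc+\mathcal C$, and $\lambda$ is a positive linear functional on $L_c(J,\mathbb R^q)$, such that

$$\lambda(1_Kw)=0,\qquad \lambda(G\zeta)=\int(lQz+\hat c)\cdot\zeta\,dt \tag{3.5}$$

for all compact $K\subset J$ and all variations $\zeta$ on $J$. The components of $\lambda$ are denoted by $\lambda_i$. They need not be countably additive. The multiplier is *proper* if $l=1$ or if $\lambda$ vanishes on no open subinterval of $J$.

Positivity gives the boundedness required in Lemma 3.2. Hence every multiplier has an adjoint function $p$ with

$$\lambda(1_{[a,b]}G\zeta)=\int_a^b\big[(lQz+\hat c)\cdot\zeta+p\cdot(A\xi+B\upsilon-\dot\xi)\big]dt+p(b)\cdot\xi(b)-p(a)\cdot\xi(a). \tag{3.6}$$

**Lemma 3.3.** *If $(1,\hat c,0)$ is a multiplier on $J$, then $Sz$ is analytic on $J$.*

*Proof.* We have

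$$\dot x=Ax+Bu,\qquad Qz+\hat c+(\dot p+A^Tp,B^Tp)=0 .$$

This is a system of the form (3.2) with state $(x,p)$. Represent its solutions as in Lemma 3.1. On $[a,b]\subset J$, our solution is the sum of an analytic one and $P(\xi,\upsilon)$ with $\xi(a)=0$.

Since $\xi(b)$ is reachable from zero, $\upsilon$ can be continued so that $\xi(b')=0$ for some $b'>b$ in $J$. The resulting solution $(\tilde z,\tilde p)$ of the homogeneous system satisfies

$$\frac{d}{dt}(\tilde p\cdot\tilde x)=-|S\tilde z|^2 ,$$

and its state vanishes at $a$ and $b'$. Hence $S\tilde z=0$. □

Next we consider, on an open interval $J$, an arbitrary finite system of inequalities

$$M_1X+M_2\dot X+M_3U+\gamma(t)\ge0,\qquad X\in\mathbb R^\nu, \tag{3.7}$$

with constant matrices and analytic $\gamma$. An equation is written as two inequalities.

A *flat* is a family $V(t)=v(t)+L$, where $v$ is analytic on $J$ and $L\subset\mathbb R^\nu$ is a subspace. Let $X_0\in V(a)$. We call (3.7) *tangentially solvable* at $(a,X_0)$ if, for every $\varepsilon>0$, there are $\dot X\in\dot v(a)+L$ and $U$ which make all rows at least $-\varepsilon$ at this point.

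A *field* on $V$ at $(a,X_0)$ consists of functions $\theta(t,X)\in L$ and $U(t,X)$ with two properties:

- Each is the sum of a constant linear function of $X$ and an analytic function of $t$.
- After substitution of $\dot X=\dot v+\theta$ and $U$, each row of (3.7) either vanishes for all $t\in J$, $X\in V(t)$, or is positive at $(a,X_0)$.

The solutions of $\dot X=\dot v+\theta(t,X)$ in $V$, together with $U(t,X(t))$, are the *arcs* of the field. Exactly one arc passes through each point of $V$. It is analytic on $J$ and satisfies all equations contained in (3.7). Differences of arcs solve a homogeneous equation with constant coefficients. They therefore extend to $\mathbb R$ and form a finite dimensional space of entire functions.

**Lemma 3.4.** *For every flat $V$ there are finitely many "test functions" $\alpha\cdot X+\beta(t)$, with $\beta$ analytic and none vanishing identically on $V$, with the following property. If (3.7) is tangentially solvable at $(a,X_0)$ and no test function vanishes there, then there is a field on $V$ at $(a,X_0)$.*

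*Proof.* With $Y=(\theta,U)$, $\theta\in L$, write the rows as $MY+r$, where

$$r=r(t,X):=M_1X+M_2\dot v(t)+\gamma(t).$$

For each set $\rho$ of rows, put $Y_\rho(r):=-M_\rho^+r_\rho$, with $Y_\emptyset:=0$. A nonempty polyhedron $\{Y:MY+r\ge0\}$ has a minimal face of the form $\{Y:M_\rho Y+r_\rho=0\}$ [15, Theorem 8.4]. It therefore contains one of the points $Y_\rho(r)$.

As test functions take all components of all the functions $MY_\rho(r(t,X))+r(t,X)$ which do not vanish identically on $V$. Apply the preceding observation to $r(a,X_0)+\varepsilon(1,\dots,1)$ and let $\varepsilon\to0$. For some $\rho$ we obtain $MY_\rho(r)+r\ge0$ at $(a,X_0)$. If no test function vanishes there, $Y_\rho(r(t,X))$ is a field. □

Let $X:J\to\mathbb R^\nu$ have one-sided limits everywhere. An *approach* is a strictly monotone sequence $t_j\to a\in J$ together with values $X_j\in\{X(t_j-),X(t_j+)\}$. The $X_j$ converge to a one-sided limit $X_0$ of $X$ at $a$.

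We say that $X$ *follows* a finite family of systems (3.7) if every approach has a subsequence with the following property: for one of the systems and suitable $U_j$,

$$\liminf_{j\to\infty}\Big[M_1X_0+M_2\frac{X_j-X_0}{t_j-a}+M_3U_j+\gamma(a)\Big]\ge0 .$$

Neither the $U_j$ nor the difference quotients have to be bounded.

**Lemma 3.5.** *Suppose that $X$ follows a finite family of systems, and that $\Sigma\subset J$ is relatively closed with $\Sigma^{(\nu+2)}\ne\emptyset$. Then there are a flat $V$, an approach with $t_j\in\Sigma$ and $X_j\in V(t_j)$, and a field of one of the systems on $V$ at the limit $(a,X_0)$.*

*Proof.* Suppose not. For a flat $V=v+L$, consider the closed set

$$\Sigma_V:=\{t\in\Sigma: X(t-)\in V(t)\text{ or }X(t+)\in V(t)\}.$$

Every $a\in\Sigma_V'$ is the limit of an approach with $t_j\in\Sigma$ and $X_j\in V(t_j)$. Then $X_0\in V(a)$, and the distance of $(X_j-X_0)/(t_j-a)$ from $\dot v(a)+L$ tends to zero. So one of the systems is tangentially solvable at $(a,X_0)$. By Lemma 3.4, one of its test functions $\alpha\cdot X+\beta(t)$ vanishes there.

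If $\alpha\perp L$, then $a$ is a zero of a nonzero analytic function of $t$. Otherwise the test function cuts out of $V$ a flat of dimension $\dim L-1$. Thus $\Sigma_V'$ is contained in the union of a discrete set and finitely many sets $\Sigma_W$ with $\dim W=\dim L-1$.

Induction on the dimension shows that $\Sigma_V$ has height at most $\dim L+2$. For $V=\mathbb R^\nu$ this is a contradiction. □

In the next two proofs we treat decreasing approaches. Increasing ones are reduced to these by reversing time.

**Theorem 3.1** (Local Lagrange Multiplier Theorem). *Let $z$ be a minimal process of a reduced problem. Let $\Sigma_1$ be the set of times having no neighborhood on which some $w_i$ vanishes a.e. or a proper multiplier exists. Then $\Sigma_1$ has height at most $n+2$.*

*Proof.* Averaging over $[a,t_j]$ shows that $X=x$ follows the single system

$$\dot X=AX+BU,\qquad G(X,U)+g\ge0 .$$

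Suppose that the assertion is false. Lemma 3.5 gives a flat $V=v+L$, points $t_j\downarrow a$ of $\Sigma_1$ with $x(t_j)\in V(t_j)$, and a field at $(a,x(a))$.

For $s=a$ and $s=t_j$, denote by $z^s=(x^s,u^s)$ the arc through $(s,x(s))$, and put $w^s:=Gz^s+g$. The indices split into two sets $\mathcal Z$ and $\mathcal P$. For $i\in\mathcal Z$, the $i$th slack vanishes on all arcs. For $i\in\mathcal P$, we have $w_i^a\ge\delta>0$ near $a$. Let $b=t_j$ with $j$ large. We construct a proper multiplier on $(a,b)$, which contradicts $t_{j+1}\in\Sigma_1$.

*Step 1: The finite dimensional part.* Let $\mathcal Y$ be the space of solutions $\zeta$ of (3.4) on $[a,b]$ with $\xi(a)=0$ and $\xi(b)\in L$. Observe that $z^a-z\in\mathcal Y$. Let $\mathcal J$ denote the cost (3.1), and let $(c_k)$ be a basis of $\mathcal C$. The points

$$\Big(\mathcal J(z+\zeta)-\mathcal J(z)+r,\ \Big(\int_a^b c_k\cdot\zeta\,dt\Big)_k,\ \xi(b)\Big),\qquad r\ge0,\quad \zeta\in\mathcal Y,\quad w+G\zeta\ge0,$$

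form a convex subset of $\mathbb R\times\mathbb R^{\dim\mathcal C}\times L$. By minimality, $0$ is a boundary point. A supporting functional gives a nonzero triple $(l,c',\pi)\in\{0,1\}\times\mathcal C\times L$. Put $\hat c:=lc+c'$ and

$$\Phi(\zeta):=\int_a^b(lQz+\hat c)\cdot\zeta\,dt+\pi\cdot\xi(b).$$

Apply the supporting inequality to $\varepsilon\zeta$ and let $\varepsilon\downarrow0$. This gives

$$\Phi(\zeta)\ge0\quad\text{if }\zeta\in\mathcal Y\text{ and }G\zeta+rw\ge0\text{ for some }r\ge0. \tag{3.8}$$

*Step 2: Translated excursions.* Let $\mathcal E$ be the vector space of all $f\in L_\infty([a,b],\mathbb R^q)$ with $|f|\le G\zeta+rw$ for some $\zeta\in\mathcal Y$, $r\ge0$. It contains $w$ and $w^a=G(z^a-z)+w$. We claim that it contains every $f$ whose $\mathcal Z$-components have compact support in $(a,b)$.

For $k>j$, define a solution $e$ of (3.4) on $\mathbb R$ by

$$e:=0\ \text{ on }(-\infty,a),\qquad e:=z-z^a\ \text{ on }[a,t_k],\qquad e:=z^{t_k}-z^a\ \text{ on }(t_k,\infty).$$

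Its state lies in $L$ for $t\ge t_k$, and $(Ge)_i=1_{[a,t_k]}w_i$ for $i\in\mathcal Z$. Hence

$$\zeta_k:=\int_0^{b-t_k}e(\cdot-\sigma)\,d\sigma$$

belongs to $\mathcal Y$. For $i\in\mathcal Z$, the function $(G\zeta_k)_i$ is nonnegative, and on $[t_k,\,b-(t_k-a)]$ it equals $\int_a^{t_k}w_i\,dt$. This number is positive because $t_{k+1}\in\Sigma_1$. Choose first $k$ and then $r$ large. A multiple of $G\zeta_k+rw^a$ then dominates $|f|$, which proves the claim.

*Step 3: The multiplier.* On $\mathcal E$ define

$$\Theta(f):=\inf\{\Phi(\zeta):\zeta\in\mathcal Y,\ f\le G\zeta+rw\text{ for some }r\ge0\}.$$

By (3.8), $\Theta$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\lambda\le\Theta$. Since $\Theta(f)\le0$ for $f\le0$ and for $f=w$, the functional $\lambda$ is positive and $\lambda(w)=0$. Using $\pm\zeta$, we also obtain

$$\lambda(G\zeta)=\Phi(\zeta)\quad\text{if }\zeta\in\mathcal Y\text{ and }G\zeta\in\mathcal E. \tag{3.9}$$

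By Step 2, $(l,\hat c,\lambda)$ restricts to a multiplier on $(a,b)$.

*Step 4: Properness.* Suppose that $l=0$ and that $\lambda$ vanishes on an open interval $J'\subset(a,b)$. By (R3), $c'=0$, so we may normalize $|\pi|=1$. Below, $C$ denotes constants independent of $j$. By (3.9),

$$\delta\sum_{i\in\mathcal P}\lambda_i(1)\le\lambda(w^a-w)=\pi\cdot(x^a(b)-x(b))\le C(b-a).$$

Let $\Delta$ be the difference of arcs whose state at $b$ is $\pi$. Then $|G\Delta|\le C$ on $[a,b]$, and the $\mathcal Z$-components of $G\Delta$ vanish. By (R2), there is $\zeta\in\mathcal Y$ which is zero to the left of a compact subinterval of $J'$ and equals $\Delta$ to its right. Step 2 gives $G\zeta\in\mathcal E$. Since $\lambda$ vanishes on $J'$,

$$1=\Phi(\zeta)=\lambda(G\zeta)\le C\sum_{i\in\mathcal P}\lambda_i(1)\le C(b-a).$$

This is impossible for large $j$. □

**Theorem 3.2.** *Let $(l,\hat c,\lambda)$ be a multiplier on $J$. Then every $t\in J$ outside a closed set of height at most $2n+2$ has a neighborhood on which, for each $i$, either $w_i=0$ a.e. or $\lambda_i=0$.*

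*Proof.* Replacing $S$ by $lS$, we may write $Q$ for $lQ$. Let $X=(x,p)$ with $p$ as in (3.6), and let $U=(u,\mu)$, $\mu\in\mathbb R^q$. Consider the $2^q$ systems which consist of

$$\dot x=Ax+Bu,\qquad G^T\mu=Qz+\hat c+(\dot p+A^Tp,B^Tp),\qquad Gz+g\ge0,\qquad\mu\ge0, \tag{3.10}$$

and, for each $i$, one of the equations $(Gz+g)_i=0$, $\mu_i=0$.

*Step 1: $X$ follows these systems.* Take an approach $t_j\downarrow a$. Write $b=t_j$ and $\varepsilon=b-a$. Let $p_a=p(a+)$, and let $p_b$ be the chosen one-sided limit at $b$. For locally bounded $f$, put

$$\Lambda(f):=\lim\lambda(1_{[a',b']}f),$$

where $a'\downarrow a$ and $b'\to b$ from the chosen side. The limit exists by positivity. The functional $\Lambda$ is positive, depends only on $f$ in an arbitrarily small neighborhood of $[a,b]$, and satisfies $\Lambda(w)=0$. Formula (3.6) holds with $\Lambda(G\zeta)$, $p_a$ and $p_b$. Furthermore $\Lambda_i(1)\to0$ as $j\to\infty$, since this is the increment of a monotone function from $a+$ to $t_j\pm$.

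Let a bar denote the mean over $[a,b]$, and put $\bar\mu_i:=\Lambda_i(1)/\varepsilon$. Constant $\zeta$ in (3.6) give

$$G^T\bar\mu=Q\bar z+\overline{\hat c}+\big((p_b-p_a)/\varepsilon+A^T\bar p,\ B^T\bar p\big).$$

Also $(x(b)-x(a))/\varepsilon=A\bar x+B\bar u$ and $\bar w\ge0$. Since $\bar x\to x(a)$ and $\bar p\to p_a$, the choice $U_j=(\bar u,\bar\mu)$ satisfies (3.10) in the required asymptotic sense.

Now apply (3.6) to $\zeta=\bar z-z$. Using that $x$ is locally Lipschitz, we obtain

$$\begin{aligned}
0\le\varepsilon\,\bar\mu\cdot\bar w&=\Lambda(G(\bar z-z))+\Lambda(\bar g-g)\\
&=-\int_a^b|S(z-\bar z)|^2dt+(\bar p-p_b)\cdot(x(b)-\bar x)+(\bar p-p_a)\cdot(\bar x-x(a))+o(\varepsilon)\\
&\le o(\varepsilon).
\end{aligned}$$

Hence $\min(\bar\mu_i,\bar w_i)\to0$ for each $i$. Along a subsequence, each minimum is always attained by the same member. This selects one of the systems.

*Step 2: An energy identity.* Let $\Sigma_2$ be the closed set of times without a neighborhood of the stated kind, and suppose that $\Sigma_2^{(2n+2)}\neq\emptyset$. Lemma 3.5 gives an approach in $\Sigma_2$ and a field at its limit. We retain the notation of Step 1.

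Let $(z^a,p^a,\mu^a)$ and $(z^b,p^b,\mu^b)$ be the arcs through $(a,x(a),p_a)$ and $(b,x(b),p_b)$, with slacks $w^a,w^b$. Let $(\Delta_z,\Delta_p,\Delta_\mu)$ be the second arc minus the first, extended to $\mathbb R$. This difference is bounded on $[a-3,a+3]$, uniformly in $j$.

The indices split into three sets $\mathcal P,\mathcal M,\mathcal Z$. On all arcs, the slack vanishes outside $\mathcal P$ and $\mu$ vanishes outside $\mathcal M$. There is $\delta>0$ such that, for large $j$ and near $[a,b]$,

$$w_i^b\ge\delta\quad(i\in\mathcal P),\qquad \mu_i^a\ge\delta\quad(i\in\mathcal M).$$

Subtract from (3.6) its counterpart for the first arc. For every solution $\zeta$ of (3.4) near $[a,b]$, this gives

$$\Lambda(G\zeta)-\int_a^b\mu^a\cdot G\zeta\,dt=\int_a^bS(z-z^a)\cdot S\zeta\,dt+\Delta_p(b)\cdot\xi(b). \tag{3.11}$$

Take $\zeta=z-z^b$. Since $\xi(b)=0$, $\Lambda(w)=0$ and $\mu^a\cdot w^b=0$, we find

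$$\Lambda(w^b)+\int_a^b\mu^a\cdot w\,dt+\int_a^b\Big|S\Big(z-\frac{z^a+z^b}{2}\Big)\Big|^2dt=\frac14\int_a^b|S\Delta_z|^2dt .$$

Put

$$\Gamma:=\sum_{i\in\mathcal P}\Lambda_i(1)+\sum_{i\in\mathcal M}\int_a^bw_i\,dt,\qquad D:=\max_{|t-a|\le3}|S\Delta_z(t)|.$$

The identity and the Cauchy–Schwarz inequality imply

$$\delta\Gamma\le\varepsilon D^2/4,\qquad\int_a^b|S(z-z^a)|\,dt\le\varepsilon D,\qquad\int_a^b|S(z-z^b)|\,dt\le\varepsilon D. \tag{3.12}$$

*Step 3: Translation shows that $D=0$.* Let $\zeta$ solve (3.4) on $\mathbb R$ and vanish for large $t$. The homogeneous adjoint equation on $[b,\infty)$ turns (3.11) into

$$\begin{aligned}
\Lambda(G\zeta)-\int_a^b\mu^a\cdot G\zeta\,dt&+\int_b^\infty\Delta_\mu\cdot G\zeta\,dt\\
&=\int_a^bS(z-z^a)\cdot S\zeta\,dt+\int_b^\infty S\Delta_z\cdot S\zeta\,dt .
\end{aligned} \tag{3.13}$$

One such solution is

$$e:=-\Delta_z\ \text{ on }(-\infty,a),\qquad e:=z-z^b\ \text{ on }[a,b],\qquad e:=0\ \text{ on }(b,\infty).$$

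It satisfies $(Ge)_i=1_{[a,b]}w_i$ for $i\notin\mathcal P$. Let $\varepsilon<1/2$, and insert $\zeta=e(\cdot-\sigma)$ with $1\le\sigma\le2$ into (3.13).

Near $[a,b]$, the function $G\zeta=-G\Delta_z(\cdot-\sigma)$ has only $\mathcal P$-components. So the first term on the left is $O(\Gamma)$ and the second is zero. The third is $O(\Gamma)$, since $\Delta_\mu$ has only $\mathcal M$-components.

Put $y:=S\Delta_z(a+\cdot)$. By (3.12), the right-hand side is $-\Psi_y(\sigma)+O(\varepsilon D^2)$, where

$$\Psi_y(\sigma):=\int_0^\sigma y(t)\cdot y(t-\sigma)\,dt .$$

Consequently, with $C$ independent of $j$,

$$\max_{1\le\sigma\le2}|\Psi_y(\sigma)|\le C\varepsilon D^2. \tag{3.14}$$

The function $y$ belongs to a fixed finite dimensional space of entire functions. If $y(t)=y_kt^k+\cdots$ with $y_k\ne0$, then

$$\Psi_y(\sigma)=(-1)^k\frac{(k!)^2}{(2k+1)!}\,|y_k|^2\sigma^{2k+1}+\cdots .$$

Hence the entire function $\Psi_y$ does not vanish identically on $[1,2]$. By compactness of the unit sphere and homogeneity, the left side of (3.14) is at least $c_0D^2$, with $c_0>0$ independent of $j$. Thus $D=0$ for large $j$.

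*Step 4: Conclusion.* Now $S\Delta_z=0$ on $\mathbb R$. By (3.12), $S(z-z^a)=0$ on $[a,b]$ and $\Gamma=0$. Therefore $\Lambda_i=0$ for $i\in\mathcal P$, and $w_i=0$ on $[a,b]$ for $i\in\mathcal M$.

Insert $\zeta=\int_{-1}^1e(\cdot-\sigma)\,d\sigma$ into (3.13). The $\mathcal M$-components of $G\zeta$ vanish. For $i\in\mathcal Z$, $(G\zeta)_i=\int_a^bw_i\,dt$ near $[a,b]$. What remains is

$$\sum_{i\in\mathcal Z}\Lambda_i(1)\int_a^bw_i\,dt=0 .$$

Thus, for every $i$, either $w_i$ or $\lambda_i$ vanishes on $(a,b)$. This contradicts $t_{j+1}\in\Sigma_2$. □

We can now prove the main result of this section.

**Theorem 3.3** (Countable Switching Theorem). *If $z$ is a minimal process of Problem 1, then $Sz$ is analytic outside a relatively closed subset of $I$ of height at most $q(3n+4)$.*

*Proof.* We use induction on $q$ and may assume that the problem is reduced.

If $q=0$, then $Qz+c$ annihilates every variation annihilated by $\mathcal C$. Linear algebra gives a multiplier $(1,\hat c,0)$, and Lemma 3.3 applies.

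Let $q\ge1$. Let $\Sigma_0$ be the set of times having no neighborhood on which $Sz$ is analytic or some $w_i$ vanishes a.e. Consider an interval carrying a proper multiplier, and a neighborhood as in Theorem 3.2. If no $w_i$ vanishes on this neighborhood, then $\lambda=0$ there. Properness gives $l=1$, and $Sz$ is analytic there by Lemma 3.3. Thus $\Sigma_0$ has height at most $2n+2$ in every such interval. By Theorem 3.1 and (H), $\Sigma_0$ has height at most $3n+4$.

If some $w_i$ vanishes on an interval, we may replace the $i$th inequality there by an equation. The process remains minimal, and the induction hypothesis applies. So, near every point outside $\Sigma_0$, the set where $Sz$ is not analytic has height at most $(q-1)(3n+4)$. Another application of (H) completes the proof. □

**Corollary 3.1.** *Let $z$ be a minimal process. Suppose that, on every $[a,b]\subset I$, it has the least energy $\int_a^b|u|^2dt$ among the solutions of Problem 1 with the same prescribed values. Then $z$ is analytic outside a relatively closed set of height at most $2q(3n+4)$.*

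*Proof.* Consider a component of the open set on which $y:=Sz$ is analytic. Add the equation $S\tilde z=y(t)$ to (3.2), and add $c$ to $\mathcal C$. Every competitor in the new problem has the same original cost as $z$. Hence $z$ is minimal in the new problem for the cost $\frac12\int|u|^2dt$. Apply Theorem 3.3 to both problems and use (H). Where $u$ is analytic, so is $x$. □

**Remark 3.1.** Only variations with fixed ends are used. The corollary therefore applies under arbitrary end conditions to every bounded optimal control which is unique or has least energy among the optimal controls. The case $S=0$ includes continuous linear programs with constant matrices and analytic data. State constraints of any order are allowed in (3.3).

The last lemma of this section provides adjoint functions along analytic pieces of a solution. It does not require a reduced problem.

**Lemma 3.6.** *Let $G_0$ be a constant matrix and $c^0$ an analytic function on $J$. Suppose that $\int c^0\cdot\zeta\,dt\ge0$ for all smooth variations $\zeta$ on $J$ with $G_0\zeta\ge0$. Then, near every $t\in J$ outside a discrete set, there are analytic $p$ and $\mu$ with*

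$$G_0^T\mu=c^0+(\dot p+A^Tp,B^Tp),\qquad\mu\ge0. \tag{3.15}$$

*Proof.* Consider expressions $\alpha\cdot p+\beta\cdot\dot p+\gamma(t)$ with $\alpha,\beta$ constant and $\gamma$ analytic. Call such an expression *certified* if, for every nonnegative $\phi\in C_c^\infty(J)$, there is $\zeta=(\xi,\upsilon)\in C_c^\infty(J)$ with

$$G_0\zeta\ge0,\qquad A\xi+B\upsilon-\dot\xi=\alpha\phi-\beta\dot\phi,\qquad\int c^0\cdot\zeta\,dt=\int\gamma\phi\,dt .$$

Certified expressions form a convex cone with the following properties.

(a) If $G_0\zeta_0\ge0$, then $\big(c^0+(\dot p+A^Tp,B^Tp)\big)\cdot\zeta_0$ is certified. Take $\zeta=\phi\zeta_0$.

(b) If both $\pm(\alpha\cdot p+\gamma)$ are certified, so are $\pm(\alpha\cdot\dot p+\dot\gamma)$. Write $\dot\phi$ as a difference of two nonnegative functions in $C_c^\infty(J)$.

(c) If $\gamma(t)$ alone is certified, then $\gamma\ge0$. This is the hypothesis.

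Let $\mathcal N$ be the vector space of expressions $\alpha\cdot p+\gamma$ which are certified with both signs. By (c), $\alpha$ determines $\gamma$. The common zeros of $\mathcal N$ therefore form a flat $V=v+L$, and $\alpha$ ranges over $L^\perp$.

By Farkas' lemma, (3.15) can be solved for $\mu$ precisely when finitely many expressions of type (a) are nonnegative. By (b), the condition $\dot p\in\dot v+L$ is also given by finitely many certified inequalities. Eliminate $\dot p$ by the Fourier–Motzkin method. We obtain finitely many certified expressions $\ell_j=\alpha_j\cdot p+\gamma_j$ such that (3.15) is tangentially solvable wherever $p\in V(t)$ and all $\ell_j\ge0$. Discard those $\ell_j$ which belong to $\mathcal N$.

By the theorem of the alternative for strict inequalities, some $p\in V(t)$ makes all $\ell_j$ positive if

$$\gamma_\kappa(t):=\sum_j\kappa_j\ell_j(t,v(t))>0$$

for each of the finitely many nonzero generators $\kappa$ of the cone $\{\kappa\ge0:\sum\kappa_j\alpha_j\perp L\}$. Now $\gamma_\kappa-\sum\kappa_j\ell_j\in\mathcal N$. Thus $\gamma_\kappa$ is certified, and $\gamma_\kappa\ge0$ by (c). It is not identically zero, since otherwise every $\ell_j$ with $\kappa_j>0$ would belong to $\mathcal N$.

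Outside a discrete set of times, (3.15) is therefore tangentially solvable on a nonempty relatively open subset of $V(t)$. Outside a further discrete set, this subset contains a point at which no test function of Lemma 3.4 vanishes. The arc through that point solves (3.15) near $t$. □

## 4. Optimal Control of Linear Delay Systems

We now apply these results to the delay problem of [6]. We first obtain the structure of an optimal control, then a bang-bang principle and a maximum principle. An example shows that iterated accumulation does occur.

*Problem 2:* Minimize

$$\int_{t_0}^{t_1}f(x(t),u(t),t)\,dt \tag{4.1}$$

subject to

$$\dot x(t)=A_1x(t-h)+A_0x(t)+B_0u(t)\qquad\text{for a.e. }t\in T:=[t_0,t_1], \tag{4.2}$$

$$x_{t_0}=\varphi_0,\qquad x_{t_1}=\varphi_1, \tag{4.3}$$

$$u(t)\in\Omega\qquad\text{for a.e. }t\in T. \tag{4.4}$$

Here $x_t(s):=x(t+s)$ for $s\in[-h,0]$, and $0<h<t_1-t_0$. The set $\Omega\subset\mathbb R^m$ is a compact convex polytope with $q$ facets, and

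$$f=\tfrac12|Sz|^2+c(t)\cdot z,\qquad z=(x,u)\in\mathbb R^n\times\mathbb R^m .$$

The functions $c,\varphi_0,\varphi_1$ are bounded, and analytic except at finitely many points. The constant matrices $A_0,A_1,B_0,S$ are arbitrary. We assume that an admissible pair exists, and put

$$N:=\lceil(t_1-t_0)/h\rceil,\qquad r_0:=Nq(3Nn+4).$$

Mark in $T$ all times congruent modulo $h$ to $t_0$, to $t_1$, or to an exceptional point of $c$, $\varphi_0(\cdot-t_0)$ or $\varphi_1(\cdot-t_1)$. There are finitely many marked times. Let $I$ be a component of the unmarked part of $(t_0,t_0+h)$. Its translates in $T$ are $I+kh$, $0\le k\le K$, where $K<N$. Only the last translate meets $[t_1-h,t_1]$, and it lies in that interval.

On $I$, the functions $x_k(s):=x(s+kh)$ and $u_k(s):=u(s+kh)$ satisfy

$$\dot x_k=A_0x_k+A_1x_{k-1}+B_0u_k,\qquad u_k\in\Omega,\qquad x_K(s)=\varphi_1(s+Kh-t_1), \tag{4.5}$$

where $x_{-1}(s):=\varphi_0(s-h-t_0)$. This *stacked system* has the form (3.2), (3.3), with at most $Nn$ states and $Nq$ inequalities. Its contribution to the cost has the form (3.1).

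If a stacked process is replaced on $[a,b]\subset I$ by another with the same end states, the result is again admissible for Problem 2. Hence optimal solutions give minimal stacked processes.

**Theorem 4.1.** *Problem 2 has exactly one optimal solution $(x^0,u^0)$ of least energy $\int_T|u|^2dt$. It is analytic outside a closed countable subset of $T$ of height at most $2r_0+1$.*

*Proof.* The admissible controls form a nonempty bounded closed convex subset of $L_2$, on which the cost is convex and continuous. The optimal controls therefore form a nonempty closed convex set. This set has a unique element of least norm.

On each $I$, the corresponding stacked process satisfies the hypotheses of Corollary 3.1 with $\mathcal C=\{0\}$. Take the union of the translates of the resulting exceptional sets, add the marked times, and use (H). □

**Remark 4.1.** For $f=0$, the theorem says that every attainable piecewise analytic final function is attained by a control with this structure. This applies also at the minimal time, if that time is attained and exceeds $t_0+h$.

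A prescribed final function usually rules out controls with values only in the vertices of $\Omega$. The next theorem bounds the necessary departure from the vertices. For $\omega\in\Omega$, let $\dim(\omega)$ be the dimension of the smallest face containing $\omega$.

**Theorem 4.2** (Bang-Bang Principle). *Let $S=0$. Then Problem 2 has an optimal solution which is analytic outside a closed set $\Sigma$ of height at most $r_0+1$ and satisfies*

$$\sum_{k\in\mathbb Z,\ t+kh\in T}\dim\big(u^0(t+kh)\big)\le n\qquad\text{for all }t\in T\setminus\Sigma. \tag{4.6}$$

*In particular, at most $n$ of the values $u^0(t+kh)$ are not vertices, however long $T$ is.*

*Proof.* Consider the separable Banach space of entire functions $c'(t)=\sum a_kt^k/k!$, $a_k\in\mathbb R^m$, with norm $\sum|a_k|$. The maximum of $\int_Tc'\cdot u\,dt$ over the optimal controls is a continuous convex function of $c'$. By Mazur's theorem [12, Theorem 1.20], such a function on a separable Banach space is Gateaux differentiable on a dense set.

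Fix a point $c'$ of differentiability. All maximizers then have the same integrals against polynomials, so there is only one maximizer $u^0$.

In the stacked problems, prescribe the integrals belonging to $c$ and $c'$. Then the process belonging to $u^0$ has no competitor other than itself. It is therefore minimal for the cost $\frac12\int|u|^2dt$, and Theorem 3.3 gives $\Sigma$.

On an interval of analyticity, each slack vanishes identically or only on a discrete set. Outside these discrete sets, the stacked control lies in the relative interior of a fixed face of $\Omega^{K+1}$. At the remaining points it lies in a smaller face. It suffices to show that the direction space $E$ of the fixed face has dimension at most $n$.

Let $A,B$ be the matrices of the stacked system, and suppose that $\dim E>n$. The equations

$$(s\,Id-A)P_1(s)=BP_2(s),\qquad (P_1(s))_K=0,\qquad P_2(s)\in E$$

then have more unknowns than equations. They have a nonzero polynomial solution, and necessarily $P_2\ne0$. Apply $(P_1,P_2)(d/dt)$ to a nonzero smooth function supported where the control is in the relative interior of the face.

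Small multiples of the resulting variation, with either sign, preserve admissibility. Since the cost is linear, they also preserve optimality. This contradicts the uniqueness of the maximizer $u^0$. □

**Theorem 4.3.** *Let $(x^0,u^0)$ be the solution from Theorem 4.1 or 4.2. There are a closed set $\Sigma\subset T$ of finite height, invariant within $T$ under translation by $\pm h$, and an analytic function $\psi:T\setminus\Sigma\to\mathbb R^n$ such that, for $t\notin\Sigma$,*

(i) $\dot\psi(t)=-D_1f(x^0(t),u^0(t),t)-A_1^T\psi(t+h)-A_0^T\psi(t)$ *if* $t<t_1-h$;

(ii) $\big[D_2f(x^0(t),u^0(t),t)+B_0^T\psi(t)\big]\cdot\big[\omega-u^0(t)\big]\ge0$ *for all* $\omega\in\Omega$.

*Proof.* Consider an interval on which the stacked solution is analytic, and remove the zeros of those slacks which do not vanish identically. On each remaining interval $J$, let $G_0$ consist of the rows of the active inequalities and, with both signs, the rows of the equations. Let $c^0$ be the gradient of the stacked integrand along the solution.

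If $\zeta$ is a smooth variation with $G_0\zeta\ge0$, then adding a small positive multiple of $\zeta$ preserves admissibility. Hence $\int c^0\cdot\zeta\,dt\ge0$, and Lemma 3.6 applies.

Remove the discrete set of that lemma. Subdivide each remaining interval by a discrete set so that (3.15) has an analytic solution on every piece. By (H), the removed points and their translates, together with the original exceptional set, form a closed set $\Sigma$ of finite height.

Put $\psi(s+kh):=p_k(s)$. No constraint involves $x_k$ for $k<K$, so these components of (3.15) give (i). The control components give (ii). □

**Remark 4.2.** Conditions (i) and (ii) are those of [6, Theorem 4.3] with $l_0=-1$. However, nothing is asserted about boundedness of $\psi$ or its behavior across $\Sigma$. Continuity on $[t_0,t_1-h]$ cannot be required: the example in [6] satisfies our assumptions and has no normal adjoint function continuous on that interval.

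**Remark 4.3.** The proofs use constant matrices, polyhedral constraints and a convex quadratic cost. We make no claim for time-varying matrices, curved control sets, other costs or incommensurate delays.

*Example.* For every $r\ge1$ there is an instance of Problem 2, with $h=1$, $T=[0,2]$, $\varphi_0=0$, polynomial $\varphi_1$ and $n,m,q=O(r)$, which has the following property. Admissible controls exist, and if one of them is continuous outside a closed set $\Sigma$, then $\Sigma^{(r)}\ne\emptyset$.

(i) We begin with a polyhedral variant of Fuller's problem. With indices modulo 5, define the skew-symmetric matrix $R$ by

$$(Ry)_i:=8(y_{i+1}-y_{i-1})+35(y_{i+2}-y_{i-2}).$$

Let $\omega^*$ equal the unit vector $e_k$ on the *cell* $(2^{-k-1},2^{-k})$, $k\ge0$. Let $\ddot y^*=\omega^*$ and $y^*(0)=\dot y^*(0)=0$. For $t=(1+\tau)/2$, $0<\tau<1$, summation of geometric series gives

$$2728\,y^*=\begin{pmatrix}21+22\tau+341\tau^2\\96+352\tau\\112+176\tau\\72+88\tau\\40+44\tau\end{pmatrix},\qquad
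248\,Ry^*=\begin{pmatrix}168+504\tau\\168+252\tau-248\tau^2\\43-122\tau-1085\tau^2\\-291-1146\tau+1085\tau^2\\-88+512\tau+248\tau^2\end{pmatrix}.$$

Component $0$ of $Ry^*$ is positive and strictly larger than the others. Since $y^*_{i+1}(t/2)=y_i^*(t)/4$, the same holds for component $k$ on the $k$th cell.

Now let $\ddot y=\omega$, where $\omega\ge0$ and $\sum\omega_i=1$. Suppose that $y,\dot y$ agree with $y^*,\dot y^*$ at $0$ and $1$. Two partial integrations and skew-symmetry give

$$\int_0^1\max_i(Ry)_i\,dt\ge\int_0^1\omega^*\cdot Ry\,dt=\int_0^1\max_i(Ry^*)_i\,dt+\int_0^1Ry^*\cdot(\omega^*-\omega)\,dt .$$

The last integrand is nonnegative and vanishes only where $\omega=\omega^*$. Thus $\omega^*$ is the unique minimizer of $\int\max_i(Ry)_i\,dt$ under these end conditions. The same holds after rescaling to any interval.

(ii) We nest $r$ copies on $[0,1]$. Level $j$ has states $y,v\in\mathbb R^5$, $s\in\mathbb R$ and controls $\omega,\rho,\rho'\in\mathbb R^5$, $\eta\in\mathbb R$. With a large constant $M$, impose

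$$\begin{gathered}
\dot y=v+\rho,\qquad\dot v=\omega+\rho',\qquad\dot s=\eta,\qquad\omega\ge0,\qquad\textstyle\sum\omega_i=\gamma,\qquad0\le\eta\le M,\\
|\rho_i|,\ |\rho'_i|,\ (Ry)_i-\eta\le M(1-\gamma),\qquad|y_i|,\ |v_i|\le M(1-\gamma'),\\
\big|y_i-2(\textstyle\sum y_k)\,y_i^*(1)\big|,\ \big|v_i-(\textstyle\sum v_k)\,\dot y_i^*(1)\big|\le M\gamma .
\end{gathered}$$

On level 1, put $\gamma=1$ and $\gamma'=0$. On level $j+1$, let $\gamma$ and $\gamma'$ be the controls $\omega_1$ and $\omega_2$ of level $j$. All constraints are linear with constant coefficients. All states start at zero.

We describe a reference solution. Level 1 has the single *run* $(0,1)$. On each run, use the rescaled solution from (i) and put $\eta=\max_i(Ry)_i$. The runs of level $j+1$ are the cells with $k\equiv1$ inside the runs of level $j$. During the cell following such a run, which is twice as long, use $\rho,\rho'$ to take $(y,v)$ linearly to zero. Keep $(y,v)=0$ at all other times, and put $\eta=0$ outside the runs. For large $M$ this satisfies all constraints. Prescribe its values at $t=1$ as end conditions.

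Every solution has the same controls $\omega$ as the reference solution. For level 1 this follows from (i). Suppose it holds on level $j$, and consider a run of length $\ell$ on level $j+1$. On the preceding cell $\gamma'=1$, so $y=v=0$ at the left end. On the run itself, $\rho=\rho'=0$ and $\sum\omega_i=1$. On the following cell $\gamma=0$, so $y=\ell^2y^*(1)$ and $v=\ell\dot y^*(1)$ at the right end. By (i), the prescribed value of $s(1)$ forces the rescaled control $\omega^*$ on every run.

Let $E_j$ be the set of left ends of the runs of level $j$, with level $r+1$ defined in the same way. Then $E_j\subset E_{j+1}'$, and the control of level $r$ jumps at every point of $E_{r+1}$. Hence $0\in\Sigma^{(r)}$.

(iii) It remains to write this as Problem 2. Abbreviate the system in (ii) by $\dot x=Ax+Bu$, $G(x,u)+g\ge0$. Its controls lie in a box. Add states $\chi,d$ and a control $\sigma$ with

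$$\dot\chi(t)=G(x(t),u(t))-\sigma(t),\qquad\dot d(t)=\chi(t-1),\qquad-g_i\le\sigma_i\le M',$$

where $M'$ is large. Take zero initial data. Extend the reference solution, with $\chi=0$ on $[0,1]$, by a constant control on $[1,2]$, and let $\varphi_1$ be its final segment. Since $A$ is nilpotent, $\varphi_1$ is polynomial. Its $d$-component is zero.

Every control attaining $\varphi_1$ therefore has $\chi=0$ on $[0,1]$ and gives the prescribed value of $x(1)$. It thus solves the system in (ii), which proves the claim.
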